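\documentclass{amsart}

\usepackage{amssymb}
\usepackage{amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{prob}[thm]{Problem}
\newtheorem{ex}[thm]{Example}

\newcommand{\sC}{\mathcal{C}}
\newcommand{\sD}{\mathcal{D}}
\newcommand{\sS}{\mathcal{S}}
\newcommand{\sY}{\mathcal{Y}}
\newcommand{\bit}{\{0,1\}}
\newcommand{\jump}[1]{\emptyset^{(#1)}}
\newcommand{\pr}{\mathrm{pr}}
\DeclareMathOperator{\cl}{cl}

\title[PAC Learning and the Hyperarithmetic Hierarchy]{PAC Learning, Turing Jumps, and the Hyperarithmetic Hierarchy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Calvert proved that finite VC dimension, which characterizes PAC
learnability by an arbitrary function, is $m$-complete $\Sigma^0_3$
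within the effective concept classes. We classify learnability of the
same classes by a machine. With oracle $\jump{n}$ the index set is
$m$-complete $\Sigma^0_{n+3}$. If any oracle is allowed, it is
$m$-complete $\Sigma^0_\omega$, and so is not arithmetical. For proper
learners the levels are $\Sigma^0_3$, then $\Sigma^0_4$, and from
$\emptyset''$ onward $\Pi^0_4$. All the lower bounds hold for classes
of VC dimension at most one. For each $n$ we also construct such a
class which is learnable from exactly those oracles that compute
$\jump{n}$.
\end{abstract}

\maketitle

\section{Introduction}

An index set measures how hard it is to recognize a property from a
program, and a completeness theorem for it rules out every logically
simpler characterization of the property. Beros \cite{Beros} proved
such theorems for several kinds of learning in the limit. For Valiant's
probably approximately correct (PAC) learning \cite{Valiant}, our
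starting point is the following result on computable lists of closed
subsets of Cantor space. Its terminology is recalled in
Sections~\ref{classes} and~\ref{upper}.

\begin{thm}[Calvert \cite{Calvert}]\label{calvert}
The set of indices of effective concept classes with finite VC
dimension is $m$-complete $\Sigma^0_3$ within the set of indices of
effective concept classes.
\end{thm}

By \cite{BEHW}, this classifies PAC learnability when the learner may
be an arbitrary function of the sample. Valiant's definition, like the
one stated in \cite{Calvert}, asks for an algorithm. In Cantor space
the difference matters, because an example is an infinite sequence and
a halting computation sees only finitely many of its digits.
Example~\ref{primes} below is an effective class of VC dimension one
that no machine can learn, whatever its oracle.

We classify learnability by machines. Each entry in the following table
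is the level at which the corresponding index set is $m$-complete
within the effective concept classes (Theorems~\ref{main}
and~\ref{mainproper}). A learner is called proper if it must choose its
hypothesis from the class.
\[
\begin{array}{l|c|c}
\text{oracle} & \text{learnable} & \text{properly learnable}\\ \hline
\emptyset & \Sigma^0_3 & \Sigma^0_3\\
\emptyset' & \Sigma^0_4 & \Sigma^0_4\\
\jump{n},\ n\geq 2 & \Sigma^0_{n+3} & \Pi^0_4\\
\text{some oracle} & \Sigma^0_\omega & \Pi^0_4
\end{array}
\]
The first row establishes Calvert's classification for learners that
are algorithms. The next rows show that it is the bottom of an infinite
hierarchy. In the last row no limit is placed on computing power, and
the need to stop reading the examples is enough to take learnability
out of the arithmetic hierarchy. All the hardness results use classes
of VC dimension at most one, for which the question in
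Theorem~\ref{calvert} is trivial. We also determine which oracles
suffice for all the learnable classes: they are the ones that compute
every arithmetical set (Corollary~\ref{universal}).

Most work on computable learners concerns the instance space $\omega$.
There, finite VC dimension is $\Sigma^0_2$-complete for computable
classes (see \cite{Schaefer}, which credits Wehner). Agarwal et al.\
\cite{AABLU} showed that an enumerable class of computable concepts
with finite VC dimension has a computable learner when, as in this
paper, the labels come from a member of the class. Ackerman et al.\
\cite{AADFT} extended this to computable metric spaces, for concepts
with decidable membership. Such concepts are clopen.

In the agnostic model on $\omega$, where labels are arbitrary, finite
VC dimension does not suffice. Sterkenburg \cite{Sterkenburg} proved
this, and showed that proper agnostic learnability by an algorithm with
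a computable sample bound is $\Sigma^0_3$-complete. Apart from
Theorem~\ref{calvert}, that is the closest predecessor of our results.
Delle Rose et al.\ \cite{DKRS} characterized computable agnostic
learnability by an effective VC dimension; see \cite{KK} for later
developments. Finite precision has also been studied topologically in
hypothesis testing \cite{BSGM}.

\subsection{PAC Learning}

Our instance space is $X=2^\omega$, and \cite{Soare} is our reference
for computability theory. We identify a subset $c$ of $X$ with its
characteristic function, and write $c(\vec x)\in\bit^d$ for its string
of values on $\vec x\in X^d$. If $I=(i_1,\dots,i_m)$ is a sequence of
coordinates, then $\vec x_I=(x_{i_1},\dots,x_{i_m})$, and likewise for
strings. The cylinder of a string $\sigma$ is $[\sigma]$. A \emph{box}
of length $t$ is a product $[\sigma_1]\times\dots\times[\sigma_d]$ in
which every $\sigma_j$ has length $t$. Two boxes that meet are nested.
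An index for a $\Pi^0_1(Z)$ class $h$ provides a $Z$-computable
decreasing sequence of clopen sets $h[s]$ with intersection $h$.

\begin{dfn}
Let $\sC=(c_i:i\in\omega)$ be a list of $\Pi^0_1$ classes, called
\emph{concepts}, and let $Z\subseteq\omega$.
\begin{enumerate}
\item A \emph{$Z$-learner} is a Turing machine with oracle $Z$. From
rational $\epsilon,\delta\in(0,\frac12)$ it computes a sample size $m$.
It then receives $m$ binary labels, together with oracle access to
points $x_1,\dots,x_m\in X$ and to a sequence $\rho$ of fair coin
tosses. If it halts, it outputs an index for a $\Pi^0_1(Z)$ class $h$,
its \emph{hypothesis}.
\item A \emph{proper} $Z$-learner outputs a number $i$ instead, and its
hypothesis is $c_i$.
\item The machine \emph{learns} $\sC$ if the following holds for all
$\epsilon,\delta$, all $c\in\sC$, and all Borel probability measures
$\sD$ on $X$. When $\vec x$ is drawn from $\sD^m$ and the labels are
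$c(\vec x)$, then with probability at least $1-\delta$ the machine
halts and $\sD(h\triangle c)\leq\epsilon$.
\item The class $\sC$ is \emph{(properly) $Z$-learnable} if some
(proper) $Z$-learner learns it. It is \emph{(properly) oracle
learnable} if this holds for some $Z$.
\end{enumerate}
\end{dfn}

One could instead have the learner output a $Z$-program for labeling
new points, with divergence counted as an error. This gives the same
learnable classes. Indeed, such a program can be replaced by the
$\Pi^0_1(Z)$ class of points on which it does not return $0$, and the
proof of Lemma~\ref{criterion} shows that clopen hypotheses always
suffice.

\subsection{The Vapnik-Chervonenkis Dimension}

For $d\geq1$ and $p\in\bit^d$, put
\[R_p=\{\vec x\in X^d: c(\vec x)=p\text{ for some }c\in\sC\}.\]
A tuple is \emph{shattered} if it lies in $R_p$ for every $p\in\bit^d$.
The \emph{VC dimension} of $\sC$ \cite{VC} is the supremum of the
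lengths of shattered tuples, and is $0$ if there are none. A class of
pairwise disjoint concepts has VC dimension at most one. We need two
standard facts.

\begin{lem}[Sauer \cite{Sauer}]\label{sauer}
If no projection of $Q\subseteq\bit^N$ to $d$ coordinates is all of
$\bit^d$, then $|Q|\leq\sum_{i<d}\binom Ni\leq(N+1)^d$.
\end{lem}

\begin{thm}[\cite{BEHW}]\label{behw}
Let $\sC$ be a countable class of Borel sets with VC dimension at most
$v$, where $v\geq1$, and let
\[m\geq\max\left\{\frac4\epsilon\log_2\frac2\delta,\
\frac{8v}\epsilon\log_2\frac{13}\epsilon\right\}.\]
For every $c\in\sC$ and every $\sD$, with $\sD^m$-probability at least
$1-\delta$, all $h\in\sC$ with $h(\vec x)=c(\vec x)$ satisfy
$\sD(h\triangle c)\leq\epsilon$.
\end{thm}

\section{Concept Classes and Their Learners}\label{classes}

The definition of learning quantifies over all measures. This section
recalls Calvert's classes and removes that quantifier, so that the
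index sets can be calculated.

\begin{dfn}[\cite{Calvert}]
A \emph{weakly effective concept class} is a list $(c_i:i\in\omega)$
given by a total computable function $\varphi_e$, where $\varphi_e(i)$
is an index for the $\Pi^0_1$ class $c_i$. It is an \emph{effective
concept class} if, in addition, each $c_i$ is a computable closed set
in the sense of computable analysis.
\end{dfn}

As in \cite{Calvert}, the additional condition need not hold uniformly
in $i$. We use only the fact that finite sets of computable points
satisfy it. From now on every class is weakly effective.

A class has VC dimension less than $d$ when the sets $R_p$, for
$p\in\bit^d$, have empty intersection. A machine needs this to remain
true after the sets are enlarged to open ones. The following notion is
modeled on the witnesses of VC dimension used on $\omega$ in
\cite{Sterkenburg,DKRS}.

\begin{dfn}
An \emph{open witness of arity $d$} for $\sC$ is a family
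$(U_p:p\in\bit^d)$ of open subsets of $X^d$ such that $R_p\subseteq
U_p$ for all $p$, and $\bigcap_pU_p=\emptyset$. It is
\emph{$Z$-effective} if each $U_p$ is a $\Sigma^0_1(Z)$ class.
\end{dfn}

The arity can always be raised by one, by setting
$U_{p0}=U_{p1}=U_p\times X$. Every open witness is $Z$-effective for
some $Z$.

\begin{ex}
Code $[0,1]^k$ by interleaved binary expansions, and let $\sC$ consist
of the closed half-spaces with rational coefficients. A half-space can
be enlarged slightly so that its boundary misses a given finite sample
while the labels stay the same. Hence each $R_p$ is itself
$\Sigma^0_1$, and these sets form a $\emptyset$-effective witness as
soon as the arity exceeds the VC dimension.
\end{ex}

\begin{ex}\label{primes}
For each odd prime $q$, take as a concept the set of binary expansions
of $1/q,\dots,(q-1)/q$. These concepts are pairwise disjoint and form
an effective class of VC dimension one. When $q$ is large, each factor
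of a given box contains both members and nonmembers of the concept for
$q$. Thus every $R_p$ is dense. Finitely many dense open sets have a
common point, so there is no open witness. By the next lemma, the class
is not oracle learnable.
\end{ex}

The proof of the lemma uses two familiar methods: counting as in sample
compression \cite{LW}, and the double sample of \cite{VC,BEHW}.

\begin{lem}\label{criterion}
A class is $Z$-learnable if and only if it has a $Z$-effective open
witness.
\end{lem}

\begin{proof}
Suppose that a $Z$-learner for $\sC$ uses $m$ examples when
$\epsilon=\delta=\frac14$. Choose $d$ with
$2^m(d+1)\exp(-d/8)\leq\frac12$. Let $\vec x\in X^d$, $p\in\bit^d$, and
$I\in\{1,\dots,d\}^m$. Say that $(I,\rho)$ \emph{recovers $p$ on $\vec
x$} if the learner, given points $\vec x_I$, labels $p_I$ and coins
$\rho$, outputs a hypothesis $h$ such that, for some $s$, the strings
$h[s](\vec x)$ and $p$ differ in at most $d/4$ places. Let $a_p(\vec
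x)$ be the probability of this event for uniformly random $I$ and
$\rho$. Recovery is a $\Sigma^0_1(Z)$ condition on $(\vec x,\rho)$, so
\[U_p=\{\vec x:a_p(\vec x)>\tfrac12\}\]
is a $\Sigma^0_1(Z)$ class.

If $\vec x\in R_p$, apply the definition of learning to the
distribution of a uniformly random coordinate of $\vec x$. Since
$h[s](\vec x)=h(\vec x)$ for large $s$, we get $a_p(\vec
x)\geq\frac34$. Hence $R_p\subseteq U_p$.

Now fix any $\vec x$, $I$ and $\rho$. As the labels vary, there are at
most $2^m$ outputs. For each output, the decreasing sequence
$h[s](\vec x)$ takes at most $d+1$ values. By Hoeffding's inequality,
each value is within distance $d/4$ of at most $2^d\exp(-d/8)$ strings.
So at most $2^{d-1}$ strings are recovered. Averaging over $(I,\rho)$
gives $\sum_pa_p(\vec x)\leq2^{d-1}$, and therefore $\vec x\notin U_p$
for some $p$.

Conversely, let $(U_p)$ be a $Z$-effective witness of arity $d$. Write
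$U_p$ as the union of a $Z$-computable increasing sequence of clopen
sets $U_{p,s}$. Given $\epsilon$ and $\delta$, choose $m$ so that
\[\frac{2t+1}m\leq\epsilon\delta,\qquad\text{where }
t=\lceil(d+1)\log_2(2m+1)\rceil.\]
For $\vec z\in X^{2m}$ put
\[Q_s(\vec z)=\{q\in\bit^{2m}:\vec z_I\in U_{q_I,s}
\text{ for all }I\in\{1,\dots,2m\}^d\},\]
and let $Q(\vec z)=\bigcup_sQ_s(\vec z)$. Since $R_p\subseteq U_p$, we
have $c(\vec z)\in Q(\vec z)$ for every $c\in\sC$. Since
$\bigcap_pU_p=\emptyset$, Lemma~\ref{sauer} gives $|Q(\vec
z)|\leq(2m+1)^d$.

For $y\in\bit^m$, search for the least $s$ such that some member of
$Q_s(\vec z)$ begins with $y$. Let $v(\vec z,y)$ be the coordinatewise
majority of all such members of $Q_s(\vec z)$, with ties decided as
$0$. Our learner asks for $2m-1$ examples $z_1,\dots,z_{2m-1}$, lets
$y$ be the first $m$ labels, and outputs
\[h=\{x:\text{the last digit of }
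v((z_1,\dots,z_{2m-1},x),y)\text{ is }1\}.\]
If the labels come from $c\in\sC$, the computation of this digit halts
for every $x\in X$. By compactness the learner can find finitely many
cylinders which cover $X$ and on each of which the computation is
determined. So it obtains $h$, as a clopen set, in finite time.

To bound the error, draw $\vec z$ from $\sD^{2m}$. Let $M$ be the
number of the last $m$ coordinates at which $v(\vec z,y)$ differs from
$c(\vec z)$. The definition of $v$ commutes with permutations of these
coordinates. Hence the expectation of $\sD(h\triangle c)$ equals that
of $M/m$.

Call $\vec z$ \emph{bad} if some $q\in Q(\vec z)$ differs from $c(\vec
z)$ in at least $t$ places, all among the last $m$. Exchange $z_j$ and
$z_{m+j}$ with probability $\frac12$, independently for each $j\leq m$.
This preserves $\sD^{2m}$, and permutes the coordinates of $c(\vec z)$
and of the members of $Q(\vec z)$ in the same way. A fixed set of at
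least $t$ places ends up inside the last $m$ with probability at most
$2^{-t}$. Thus $\vec z$ is bad with probability at most
$(2m+1)^d2^{-t}\leq1/m$.

If $\vec z$ is not bad, every string in the vote has fewer than $t$
errors. At each error of the majority at least half of these strings
are wrong, so $M\leq2t$. The expectation of $\sD(h\triangle c)$ is
therefore at most $(2t+1)/m\leq\epsilon\delta$, and Markov's inequality
finishes the proof.
\end{proof}

A proper learner must also find concepts that fit its sample.

\begin{dfn}
A \emph{rule} is a tuple $(p,\eta,B,\ell)$, where $p\in\bit^k$ for some
$k\geq1$, $\eta\in(0,1)$ is rational, $B\subseteq X^k$ is a box, and
$\ell$ is a nonempty finite list of numbers, possibly with repetitions.
It is \emph{sound} if, for every $\vec x\in B\cap R_p$, the proportion
of entries $i$ of $\ell$ with $c_i(\vec x)\neq p$ is at most $\eta$. A
set of rules is \emph{exhaustive} if, for all $p$ and $\eta$, the boxes
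of its rules that begin with $p,\eta$ cover $R_p$.
\end{dfn}

\begin{lem}\label{rules}
A class is properly $Z$-learnable if and only if it has finite VC
dimension and an exhaustive $Z$-c.e.\ set of sound rules.
\end{lem}

\begin{proof}
Suppose that the two conditions hold. Take a sample of the size given
by Theorem~\ref{behw} for $\epsilon$ and $\delta/2$, say $\vec x$ with
labels $p$. Enumerate rules until one of the form $(p,\delta/2,B,\ell)$
with $\vec x\in B$ appears, and output a uniformly random entry of
$\ell$. The chosen concept fits the sample with probability at least
$1-\delta/2$, so this machine learns $\sC$.

Conversely, fix a proper $Z$-learner. The VC dimension is finite by
Lemma~\ref{criterion}. Given $p\in\bit^k$ and $\eta$, let $m$ be the
sample size for $\epsilon=1/(k+2)$ and $\delta=\eta/3$. Let $\vec x\in
R_p$ and let $I\in\{1,\dots,k\}^m$ be uniformly random. Since
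$\epsilon<1/k$, the learner applied to $\vec x_I$ and $p_I$ outputs an
$i$ with $c_i(\vec x)=p$, with probability at least $1-\eta/3$.

For each $t$ and each box $B\subseteq X^k$ of length $t$, simulate the
learner once for each pair $(I,\tau)\in\{1,\dots,k\}^m\times\bit^t$.
Use the digits supplied by $B$ for the points, $p_I$ for the labels,
and $\tau$ for the coins. Abandon a simulation after $t$ steps, or when
it asks for a digit that is not supplied. If a proportion greater than
$1-2\eta/3$ of the simulations halt, enumerate $(p,\eta,B,\ell)$, where
$\ell$ lists the outputs, with $0$ for each abandoned simulation.

For $\vec x\in B\cap R_p$, the abandoned simulations make up at most
$2\eta/3$ of this list, and the halting ones with $c_i(\vec x)\neq p$
at most $\eta/3$. So the rule is sound. For each $\vec x\in R_p$ the
halting probability is at least $1-\eta/3$, so every sufficiently small
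box around $\vec x$ receives a rule.
\end{proof}

\section{Bounding the Degrees of the Index Sets}\label{upper}

We follow \cite{Calvert} in separating the difficulty of learnability
from that of being an index of a concept class.

\begin{dfn}
Let $K\subseteq L\subseteq\omega$ and let $\Gamma$ be a complexity
class. Then $K$ is \emph{$\Gamma$ within $L$} if it is the intersection
of $L$ with a set in $\Gamma$. It is \emph{$m$-complete $\Gamma$ within
$L$} if, moreover, every set in $\Gamma$ equals $f^{-1}(K)$ for some
computable $f:\omega\to L$.
\end{dfn}

\begin{prob}
Let $L$ be the set of indices of effective concept classes. Let $K_Z$
and $K_*$ consist of the indices in $L$ of $Z$-learnable and of oracle
learnable classes, and let $K^\pr_Z$ and $K^\pr_*$ be their proper
counterparts. Classify $K_{\jump n}$, $K_*$, $K^\pr_{\jump n}$ and
$K^\pr_*$ within $L$.
\end{prob}

A set is $\Sigma^0_\omega$ if it is c.e.\ in $\jump\omega=\{\langle
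n,x\rangle:x\in\jump n\}$. Equivalently, it has the form
$\bigcup_{r\geq1}P_r$, where $P_r$ is $\Sigma^0_r$ uniformly in $r$. To
obtain this form, let $P_r$ consist of the numbers enumerated by
computations that query only the columns $n<r$ of the oracle.

The bounds in this section hold equally within the set of indices of
weakly effective classes. Call a subset of $X^d$ a \emph{$\Sigma^0_2$
class} if it is the union of a computable sequence of $\Pi^0_1$
classes. Such classes are effectively closed under finite intersections
and computable unions. The sets $\{\vec x:c_i(\vec x)=p\}$ are
$\Sigma^0_2$ classes, uniformly in $i$, $p$ and the index of $\sC$.
Hence so are the sets $\{\vec x:c_i(\vec x)\neq p\}$ and $R_p$. By
compactness, nonemptiness of a $\Pi^0_1(Z)$ class is a $\Pi^0_1(Z)$
condition. It follows that
\begin{enumerate}
\item[(a)] it is $\Sigma^0_2(Z)$ to say that a $\Sigma^0_2$ class meets
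a $\Pi^0_1(Z)$ class;
\item[(b)] it is $\Pi^0_2(Z)$ to say that a $\Sigma^0_2$ class is
contained in a $\Sigma^0_1(Z)$ class.
\end{enumerate}
In particular, finite VC dimension, which says that
$\bigcap_{p\in\bit^d}R_p=\emptyset$ for some $d$, is a $\Sigma^0_3$
condition.

\begin{prop}\label{upperZ}
For every $Z$, the sets $K_Z$ and $K_Z^\pr$ are $\Sigma^0_3(Z)$ within
$L$. The set $K_*^\pr$ is $\Pi^0_4$ within $L$, and equals $K_Z^\pr$
whenever $\emptyset''\leq_TZ$.
\end{prop}

\begin{proof}
Given $d$ and $\Sigma^0_1(Z)$ indices for sets $U_p$, the inclusions
$R_p\subseteq U_p$ are $\Pi^0_2(Z)$ by (b), and
$\bigcap_pU_p=\emptyset$ is $\Pi^0_1(Z)$. Lemma~\ref{criterion} now
gives the bound for $K_Z$.

A rule $(p,\eta,B,\ell)$ is unsound exactly when there is a sublist
$\ell'$, of length greater than $\eta|\ell|$, with
\[B\cap R_p\cap\bigcap_{i\in\ell'}\{\vec x:c_i(\vec x)\neq p\}
\neq\emptyset.\]
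So soundness is $\Pi^0_2$ by (a). Together with (b), this shows that it
is $\Pi^0_2(Z)$ to say that a given $Z$-c.e.\ set is an exhaustive set
of sound rules. Lemma~\ref{rules} gives the bound for $K_Z^\pr$.

If any set of sound rules is exhaustive, then so is the set of all
sound rules. That set is computable in $\emptyset''$, uniformly in the
index of the class. This proves the last equality. It also shows that
$K_*^\pr$ is defined within $L$ by finite VC dimension together with a
$\Pi^0_2(\emptyset'')$ condition, and this conjunction is $\Pi^0_4$.
\end{proof}

For $K_*$ we must remove a quantifier over all families of open sets.
Fix $d$, write $\Omega=\bit^d$, and define closed sets $A_J\subseteq
X^d$, for $J\subseteq\Omega$, by
\[A_\emptyset=X^d,\qquad
A_J=\cl\bigcup_{p\in J}\left(R_p\cap A_{J\setminus\{p\}}\right)
\quad(J\neq\emptyset).\]
The argument below extends to finitely many sets the classical fact
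that two subsets of a metric space have disjoint neighborhoods when
neither meets the closure of the other.

\begin{prop}\label{upperomega}
A class has an open witness of arity $d$ if and only if
$A_\Omega=\emptyset$, and in that case it has one which is
$\jump{2^{d+1}}$-effective. Moreover, $K_*=\bigcup_nK_{\jump n}$, and
$K_*$ is $\Sigma^0_\omega$ within $L$.
\end{prop}

\begin{proof}
Let $(U_p)$ be an open witness. For open $U$ and any $V$ we have
$U\cap\cl V\subseteq\cl(U\cap V)$. By induction on $|J|$ it follows
that $A_J\subseteq\cl\bigcap_{p\in J}U_p$. Hence $A_\Omega=\emptyset$.

Suppose instead that $A_\Omega=\emptyset$. Call a box $B$
\emph{$p$-good} if, for every $J\subseteq\Omega\setminus\{p\}$,
\[B\cap A_J\neq\emptyset\ \Longrightarrow\
B\cap A_{J\cup\{p\}}\neq\emptyset.\]
Let $U_p$ be the union of the $p$-good boxes. If $\vec x\in R_p$, take
a box around $\vec x$ so small that it meets only those $A_J$ which
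contain $\vec x$. This box is $p$-good, because $R_p\cap A_J\subseteq
A_{J\cup\{p\}}$ when $p\notin J$. So $R_p\subseteq U_p$.

If a point lay in every $U_p$, we could choose for each $p$ a $p$-good
box $B_p$ containing it. These boxes are nested, so we can list
$\Omega$ as $p_1,\dots,p_{2^d}$ with $B_{p_1}\subseteq
B_{p_2}\subseteq\cdots$. The box $B_{p_1}$ meets $A_\emptyset$, and
hence $A_{\{p_1\}}$. If $B_{p_k}$ meets $A_{\{p_1,\dots,p_k\}}$, then
so does $B_{p_{k+1}}$, which therefore meets
$A_{\{p_1,\dots,p_{k+1}\}}$. In the end $A_\Omega\neq\emptyset$, a
contradiction. Thus $(U_p)$ is an open witness.

We claim that $\jump{2|J|}$ decides which boxes meet $A_J$, uniformly
in $d$, $J$ and the index of the class. This is trivial for
$J=\emptyset$. Otherwise, each $A_{J\setminus\{p\}}$ is by induction a
$\Pi^0_1(\jump{2|J|-2})$ class. A box $B$ is open, so it meets $A_J$
exactly when $B\cap R_p$ meets $A_{J\setminus\{p\}}$ for some $p\in J$.
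By (a) this is a $\Sigma^0_2(\jump{2|J|-2})$ condition, and the claim
follows.

Since $|\Omega|=2^d$, the oracle $\jump{2^{d+1}}$ recognizes the
$p$-good boxes and decides whether $A_\Omega$ is empty. Therefore the
existence of a $d$ with $A_\Omega=\emptyset$ is c.e.\ in $\jump\omega$.
The assertions about $K_*$ now follow from Lemma~\ref{criterion}.
\end{proof}

\section{Sharpness of the Bounds}

Our classes, like Calvert's, have a separate component for each $d$.
His components may shatter $d$ points. Ours consist of disjoint
concepts, and may realize the $2^d$ patterns on a succession of tuples,
each very close to the one before. We first relate learnability to the
number of such steps that are possible, and then use that number to
code arithmetical statements.

\begin{dfn}
A \emph{gauge} is a nondecreasing function $g:\omega\to\omega$ with
$g(x)>x$ for all $x$. Let $F=\{s_1<\dots<s_l\}\subseteq\omega$ and put
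$s_0=0$. An element $s_j$ of $F$ is a \emph{$g$-leap} if $s_j\geq
g(s_{j-1})$. The set $F$ is \emph{$g$-sparse} if all its elements are
$g$-leaps. A \emph{tree} is a family of finite subsets of $\omega$ that
contains $\emptyset$ and is closed under initial segments.
\end{dfn}

Any set of $g$-leaps of $F$ is $g$-sparse. In particular, subsets of
sparse sets are sparse. Finitely many gauges have common sparse sets of
every finite size. We put $\max\emptyset=0$, and write $1_F$ for the
characteristic sequence of $F$.

For $1\leq j\leq d$, let $w_{d,j}=0^{\langle d,j\rangle}1$. These
strings are pairwise incomparable. Let $x_{d,j}(F)$ be $w_{d,j}$
followed by $1_F$, and put $\vec x_d(F)=(x_{d,1}(F),\dots,x_{d,d}(F))$.
List $\bit^d$ lexicographically as $p_{d,0},\dots,p_{d,2^d-1}$.

Let $\sY=(Y_d:d\geq1)$ be a uniformly computable sequence of trees.
Call a pair $(d,F)$ \emph{active} if $F\in Y_d$ and $|F|<2^d$. The
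class $\sC(\sY)$ consists of the concepts
\[c_{d,F}=\{x_{d,j}(F):p_{d,|F|}(j)=1\}\]
for active $(d,F)$. They are pairwise disjoint finite sets of
eventually zero sequences. Thus $\sC(\sY)$ is an effective concept
class of VC dimension at most one, and an index for it can be computed
from one for $\sY$. Note that $\vec x_d(F)\in R_{p_{d,|F|}}$ whenever
$(d,F)$ is active.

\begin{lem}\label{necessary}
If $\sC(\sY)$ is $Z$-learnable, then for every sufficiently large $d$
there is a gauge $g\leq_TZ$ such that $Y_d$ has no $g$-sparse member of
size $2^d-1$.
\end{lem}

\begin{proof}
For all large $d$ there is a $Z$-effective witness $(U_p)$ of arity
$d$. For each active $(d,F)$, use $Z$ to find a box $B_F$ with $\vec
x_d(F)\in B_F\subseteq U_{p_{d,|F|}}$. Let $g(x)$ be the maximum of
$x+1$ and the lengths of the boxes $B_F$ with $F\subseteq[0,x]$. This
is a $Z$-computable gauge.

Suppose that $F\in Y_d$ is $g$-sparse and has size $2^d-1$. For
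$k<2^d$, let $F_k$ consist of its first $k$ elements. The sequences
$1_F$ and $1_{F_k}$ agree below $g(\max F_k)$. Hence $\vec x_d(F)\in
B_{F_k}\subseteq U_{p_{d,k}}$ for every $k<2^d$, contrary to
$\bigcap_pU_p=\emptyset$.
\end{proof}

\begin{lem}\label{sufficient}
Let $r\geq1$, and let $(g_d:d\geq1)$ be a uniformly $Z$-computable
sequence of gauges. Suppose that $F$ has fewer than $r$ $g_d$-leaps
whenever $(d,F)$ is active. Then $\sC(\sY)$ has a $Z$-effective witness
of every arity $N$ with $rN<2^{N-1}$. In particular, it is
$Z$-learnable.
\end{lem}

\begin{proof}
For active $(d,F)$ and $t\geq g_d(\max F)$, define the clopen set
\[h_{d,F,t}=\bigcup\left\{[w_{d,j}{}^\frown(1_F\upharpoonright t)]:
p_{d,|F|}(j)=1\right\}.\]
As $t$ grows these sets decrease to $c_{d,F}$. For $p\in\bit^N$, let
$U_p$ be the set of $\vec x$ such that $h_{d,F,t}(\vec x)=p$ for some
such $d,F,t$. Then $U_p$ is a $\Sigma^0_1(Z)$ class containing $R_p$.

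We claim that a point $x$ belongs to sets $h_{d,F,t}$ for at most $r$
pairs $(d,F)$. If it belongs to any, then $x=w_{d,j}{}^\frown1_V$ for
unique $d$, $j$ and $V\subseteq\omega$. Each relevant $F$ satisfies
\[F=V\cap[0,g_d(\max F)),\]
and so is an initial segment of $V$. Suppose that
$F_0\subsetneq\dots\subsetneq F_r$ are all relevant. For each $i<r$,
the least element of $F_r\setminus F_i$ is at least $g_d(\max F_i)$, so
it is a $g_d$-leap of $F_r$. This gives $r$ distinct leaps, which is
impossible.

Now fix $\vec x\in X^N$, and count the strings $p$ with first digit $1$
such that $\vec x\in U_p$. By the claim applied to $x_1$, they come
from at most $r$ pairs $(d,F)$. Each pair contributes a chain of
nonzero strings in the coordinatewise order, and hence at most $N$
strings. Since $rN<2^{N-1}$, there is a $p$ with $\vec x\notin U_p$.
\end{proof}

Next we read jumps from sparse tuples. The first lemma is an iteration
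of Shoenfield's Limit Lemma. The use of rapidly increasing tuples to
decode jumps goes back at least to Jockusch's work on Ramsey's theorem
\cite{Jockusch}.

\begin{lem}\label{limit}
Let $A\leq_T\jump n$. There are a computable $f:\omega^{n+1}\to\bit$
and a gauge $g\leq_T\jump n$ such that
\[f(s_0,s_1,\dots,s_n)=A(s_0)\]
whenever $s_{j+1}\geq g(s_j)$ for all $j<n$. An index for $f$ can be
computed from $n$ and an index for the reduction.
\end{lem}

\begin{proof}
For $n=0$, take $f=A$ and $g(x)=x+1$. Let $A\leq_T\jump{n+1}$. The
relativized Limit and Modulus Lemmas give, uniformly, a set
$A_1\leq_T\jump n$ and a function $\mu\leq_T\jump{n+1}$ with
$A_1(\langle a,s\rangle)=A(a)$ for all $s\geq\mu(a)$. Take $f_1$ and
$g_1$ for $A_1$ by induction. Put
\[f(s_0,\dots,s_{n+1})=f_1(\langle s_0,s_1\rangle,s_2,\dots,s_{n+1}),\]
and let $g(x)$ be the maximum of $g_1(x)$ and all the values $\mu(a)$
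and $g_1(\langle a,b\rangle)$ with $a,b\leq x$. If $s_{j+1}\geq g(s_j)$
for all $j\leq n$, then $s_0<s_1$, so the arguments of $f_1$ satisfy
the inequalities required for $g_1$. The value of $f$ is then
$A_1(\langle s_0,s_1\rangle)$, which equals $A(s_0)$ since
$s_1\geq\mu(s_0)$.
\end{proof}

\begin{lem}\label{coloring}
Let $r\geq1$ and let $P$ be a $\Sigma^0_r$ set. There are gauges $g_i$,
for $i\in\omega$, and a computable $\bit$-valued function $\chi(i,G)$,
defined for all $i$ and all $r$-element sets $G$, such that
$\chi(i,G)=P(i)$ whenever $G$ is $g_i$-sparse. An index for $\chi$ can
be computed from $r$ and a $\Sigma^0_r$ index for $P$. For $i\in P$,
the gauge $g_i$ is computable in $\jump{r-1}$, uniformly in $i$.
\end{lem}

\begin{proof}
Write $P=\{i:\exists a\ \langle i,a\rangle\in A\}$ with
$A\leq_T\jump{r-1}$, and take $f$ and $g$ for $A$ from
Lemma~\ref{limit}. Put
\[\chi(i,\{s_1<\dots<s_r\})=
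\max_{a\leq s_1}f(\langle i,a\rangle,s_2,\dots,s_r).\]
Let $a_i$ be the least $a$ with $\langle i,a\rangle\in A$ if $i\in P$,
and $0$ otherwise. Let $g_i(x)$ be the maximum of $a_i$, $g(x)$, and
the values $g(\langle i,a\rangle)$ for $a\leq x$. On a $g_i$-sparse
set, every displayed value of $f$ is correct and $s_1\geq a_i$, so
$\chi$ takes the value $P(i)$. For $i\in P$, the number $a_i$ is found
by a search computable in $\jump{r-1}$.
\end{proof}

We can now prove the main theorem.

\begin{thm}\label{main}
\leavevmode
\begin{enumerate}
\item For every $n\geq0$, the set $K_{\jump n}$ is $m$-complete
$\Sigma^0_{n+3}$ within $L$.
\item The set $K_*$ is $m$-complete $\Sigma^0_\omega$ within $L$.
\end{enumerate}
In both cases the reductions produce only classes of pairwise disjoint
finite concepts, and send negative instances to classes that are not
learnable from any oracle.
\end{thm}

\begin{proof}
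The upper bounds are Propositions~\ref{upperZ} and~\ref{upperomega}.

(1) Let $S$ be $\Sigma^0_{n+3}$. Cofiniteness of c.e.\ sets is
$\Sigma^0_3$-complete \cite{Soare}. Relativizing this to $\jump n$, we
obtain a $\Sigma^0_{n+1}$ set $P$ such that $e\in S$ if and only if
$\langle e,d\rangle\in P$ for all but finitely many $d$. Apply
Lemma~\ref{coloring} to $P$, with $r=n+1$. Given $e$, let
\[Y_d=\{F:\chi(\langle e,d\rangle,G)=0
\text{ for every $(n+1)$-element }G\subseteq F\}.\]
These are trees, computable uniformly in $e$ and $d$. The reduction
sends $e$ to an index for $\sC(\sY)$.

Suppose that $e\notin S$. For infinitely many $d$ we have $\langle
e,d\rangle\notin P$, and then every $g_{\langle e,d\rangle}$-sparse set
belongs to $Y_d$. For such $d$ and any gauge $g$, the tree $Y_d$
therefore has a $g$-sparse member of size $2^d-1$. By
Lemma~\ref{necessary}, the class is not oracle learnable.

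Suppose that $e\in S$, and fix $d_0$ with $\langle e,d\rangle\in P$ for
all $d\geq d_0$. For these $d$ the gauges $g_{\langle e,d\rangle}$ are
uniformly computable in $\jump n$. A member of $Y_d$ cannot have $n+1$
leaps for this gauge, since they would form a sparse subset on which
$\chi$ has value $1$. For $d<d_0$, use the gauge $x+1$ and note that an
active pair $(d,F)$ has $|F|<2^{d_0}$. Lemma~\ref{sufficient}, with
$r=\max\{n+1,2^{d_0}\}$, shows that the class is $\jump n$-learnable.

(2) Let $S=\bigcup_{r\geq1}P_r$, where $P_r$ is $\Sigma^0_r$ uniformly
in $r$. Take $\chi_r$ and $g_{r,i}$ for $P_r$ from
Lemma~\ref{coloring}. Given $e$, let every $Y_d$ be the tree
\[Y=\{F:\chi_{|G|}(e,G)=0\text{ for every nonempty }G\subseteq F\}.\]
The functions $\chi_r$ are uniformly computable, so $Y$ is computable
uniformly in $e$. Again we send $e$ to an index for $\sC(\sY)$.

If $e\in P_r$ for some $r$, then each member of $Y$ has fewer than $r$
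$g_{r,e}$-leaps, and the class is $\jump{r-1}$-learnable by
Lemma~\ref{sufficient}. Suppose that $e\notin S$, and let $d$ and a
gauge $g$ be given. Choose a set of size $2^d-1$ which is sparse for
$g$ and for each $g_{r,e}$ with $r<2^d$. This set belongs to $Y$. By
Lemma~\ref{necessary}, the class is not oracle learnable.
\end{proof}

By Proposition~\ref{upperomega}, each oracle learnable class can be
learned from finitely many jumps. The same construction shows that
every finite jump is the exact requirement of some class.

\begin{thm}\label{degrees}
For every $n\geq1$ there is an effective class of pairwise disjoint
finite concepts which is $Z$-learnable if and only if $\jump n\leq_TZ$.
It has an open witness of every arity $N$ with $(n+1)N<2^{N-1}$.
\end{thm}

\begin{proof}
For $1\leq k\leq n$, fix a $\jump{k-1}$-computable enumeration of
$\jump k$. Let $T_k$ be the tree of all sets $\{t_1<\dots<t_l\}$ such
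that, for $1\leq i<l$, some number below $t_i$ enters $\jump k$ exactly
at stage $t_{i+1}$. Then $T_k\leq_T\jump{k-1}$.

Apply Lemma~\ref{limit} to $T_k$, coding a finite set $G$ by
$\sum_{i\in G}2^i$, and compose the resulting gauge with
$x\mapsto2^{x+1}$. We obtain a computable $f_k$ and a gauge
$\gamma_k\leq_T\jump{k-1}$ such that
\begin{equation}\label{test}
f_k(G,v_1,\dots,v_{k-1})=T_k(G)
\end{equation}
whenever $v_{j+1}\geq\gamma_k(v_j)$ for $0\leq j<k-1$, where $v_0=\max
G$. Let $Y^k$ consist of the finite sets $F$ such that
$f_k(G,v_1,\dots,v_{k-1})=1$ for every initial segment $G$ of $F$ and
all $v_1<\dots<v_{k-1}$ in $F\setminus G$. This is a computable tree,
and by \eqref{test} it contains all the $\gamma_k$-sparse members of
$T_k$. Let every $Y_d$ be $Y^1\cup\dots\cup Y^n$. We show that
$\sC(\sY)$ is as required.

Choose a gauge $g\leq_T\jump n$ such that, for all $k\leq n$ and all
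$x$, we have $g(x)\geq\gamma_k(x)$ and no number below $x$ enters
$\jump k$ at stage $g(x)$ or later. Suppose that some $F\in Y^k$ has
$g$-leaps $u_0<u_1<\dots<u_k$. Let $G=F\cap[0,u_1]$, and let $t$ be the
predecessor of $u_1$ in $F$. Since $u_1\geq g(t)$, we have $G\notin
T_k$. Then \eqref{test} gives $f_k(G,u_2,\dots,u_k)=0$, contrary to
$F\in Y^k$. So every member of $Y_d$ has fewer than $n+1$ $g$-leaps.
Lemma~\ref{sufficient} provides the witnesses, and shows that the class
is $Z$-learnable whenever $\jump n\leq_TZ$.

Now suppose that $\jump n\not\leq_TZ$, and let $k$ be least with $\jump
k\not\leq_TZ$. Then $T_k$ and $\gamma_k$ are $Z$-computable. By
Lemma~\ref{necessary}, it is enough to show that $Y^k$ has $g$-sparse
members of every positive size, for every gauge $g\leq_TZ$. Increasing
$g$, we may assume $g\geq\gamma_k$, and then it is enough to find such
members in $T_k$.

Let $M_l$ be the set of maxima of the $g$-sparse $l$-element members of
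$T_k$. It is $Z$-c.e., and $M_1$ is infinite. Suppose that $M_l$ is
infinite and $M_{l+1}$ is finite. If $t\in M_l$ and a number below $t$
enters $\jump k$ at a stage $u\geq g(t)$, then $u\in M_{l+1}$ and
$u>t$. Hence, for all sufficiently large $t\in M_l$, the enumeration of
$\jump k$ below $t$ is complete by stage $g(t)$. By enumerating such
$t$, we can compute $\jump k$ from $Z$, a contradiction. So every $M_l$
is infinite.
\end{proof}

\begin{cor}\label{universal}
We have $K_Z=K_*$ if and only if $Z$ computes every arithmetical set.
Moreover, let $j(N)$ be the least $n$ such that every effective class
with an open witness of arity $N$ is $\jump n$-learnable. Then
\[\frac{2^{N-1}}N-2\leq j(N)\leq2^{N+1}.\]
\end{cor}

\begin{proof}
Proposition~\ref{upperomega} gives the sufficiency of the condition on
$Z$ and the upper bound. Theorem~\ref{degrees} gives its necessity. For
the lower bound, apply that theorem with $n=\lceil2^{N-1}/N\rceil-2$ if
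this is positive; otherwise there is nothing to prove.
\end{proof}

It remains to treat proper learners. Here concepts with at most one
element are enough.

\begin{thm}\label{mainproper}
Within $L$, the set $K^\pr_\emptyset$ is $m$-complete $\Sigma^0_3$, and
$K^\pr_{\emptyset'}$ is $m$-complete $\Sigma^0_4$. For $n\geq2$, the
set $K^\pr_{\jump n}=K^\pr_*$ is $m$-complete $\Pi^0_4$ within $L$. The
reductions produce only classes whose concepts have at most one
element.
\end{thm}

\begin{proof}
The upper bounds and the equality are in Proposition~\ref{upperZ}. Put
$z_k=0^k10^\omega$ and $z_{k,i}=0^k10^i10^\omega$. Given a $\Pi^0_1$
set $H\subseteq\omega^2$, let $\sS(H)$ list the empty concept, all the
singletons $\{z_k\}$, and, for each pair $(k,i)$, the $\Pi^0_1$ class
which is $\{z_{k,i}\}$ if $(k,i)\in H$ and is empty otherwise. This is
an effective concept class, with an index computable from one for $H$.
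Call $b:\omega\to\omega$ a \emph{bound} for $H$ if $i<b(k)$ for all
$(k,i)\in H$.

We claim that $\sS(H)$ is properly $Z$-learnable if and only if $H$ has
a $Z$-computable bound. Given such a bound $b$, the learner outputs the
empty concept if all labels are $0$. Otherwise it takes a positive
example, and reads its prefix $0^k1$ and the next $b(k)$ digits. These
identify the example, and the learner outputs its singleton. The
hypothesis fits the sample, so Theorem~\ref{behw} applies.

Conversely, take the set of rules given by Lemma~\ref{rules}. For each
$k$, find in it a rule $(p,\frac13,[\sigma],\ell)$, where $p$ is the
one-digit string $1$ and $z_k\in[\sigma]$. Put $b(k)=|\sigma|$. If
$(k,i)\in H$ and $i\geq b(k)$, then both $z_k$ and $z_{k,i}$ lie in
$[\sigma]\cap R_p$. Each of them belongs to at least two thirds of the
concepts listed by $\ell$. Some concept then contains both, which is
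impossible. This proves the claim.

Let $n\in\{0,1\}$ and let $A$ be a $\Sigma^0_{n+1}$ set. We can find,
uniformly, a set $H$ which is computable if $n=0$ and $\Pi^0_1$ if
$n=1$, such that $\{i:(k,i)\in H\}$ is a singleton for $k\in A$ and is
empty otherwise. For $n=0$, let $i$ be the stage at which $k$ enters
$A$. For $n=1$, write $A=\{k:\exists a\,\forall u\,\theta(k,a,u)\}$
with $\theta$ computable. Put $(k,\langle a,t\rangle)$ in $H$ if
$\forall u\,\theta(k,a,u)$ holds and $t$ is least such that each $a'<a$
has a $u<t$ with $\neg\theta(k,a',u)$.

Since $H\leq_T\jump n$, a bound for $H$ that is computable in $\jump n$
decides $A$ from $\jump n$. Conversely, if $A\leq_T\jump n$, such a
bound is found by search. So $\sS(H)$ is properly $\jump n$-learnable
exactly when $A\leq_T\jump n$. Computability of c.e.\ sets is
$\Sigma^0_3$-complete \cite{Soare}, and by relativization this last
condition is $\Sigma^0_{n+3}$-complete in the index of $A$. This proves
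the first two assertions.

Finally, let $S$ be $\Pi^0_4$. By the $\Sigma^0_3$-completeness of
cofiniteness, there is a computable $f$ such that $e\in S$ if and only
if the c.e.\ set $W_{f(e,k)}$ is cofinite for every $k$. The $\Pi^0_1$
set $H_e=\{(k,i):i\notin W_{f(e,k)}\}$ has a bound exactly when $e\in
S$. By the claim, this holds exactly when $\sS(H_e)$ is properly oracle
learnable.
\end{proof}

\end{document}
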